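# Tight Certificates for Fixed and Data-Dependent Poisoning Defenses

Claude

*Autonomous unpublished manuscript*

## Abstract

A certificate for a poisoning defense bounds the damage that any attacker can cause. It is tight if it comes with an attack that causes nearly that much. Steinhardt, Koh and Liang constructed such pairs for convex losses and fixed outlier filters. Their bound concerns a surrogate for the test loss, and with $\epsilon n$ poisoned points it lies within $O(1/\sqrt{\epsilon n})$ of their attack. We strengthen this in three ways. For fixed filters in dimension $d$, we reduce the gap to the optimal $\Theta(\sqrt{\min\{d,\epsilon n\}}/n)$. For the sphere and slab defense with poisoned centroids, where their duality fails, we obtain gap $O(\eta)$ in time $2^{O(1/\eta^2)}\mathrm{poly}(n,d)$. Within the same time we certify the clean loss itself, even for weakly convex losses, and give an attack that matches the bound up to an explicit optimization tolerance. Under Gap-ETH, the exponent $1/\eta^2$ is optimal for both tasks.

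## 1 Introduction

A learning system that collects its own training data gives outsiders a say in what it learns. Biggio et al. (2012) showed that a few well-placed examples can damage a classifier. The usual response is to discard suspicious examples before training.

How can one know that such a filter works against attacks nobody has tried? Steinhardt, Koh and Liang (2017), henceforth SKL, answered with a duality theorem, their Proposition 1. An online learner produces both an upper bound and an attack, and the two differ by at most its average regret.

Their theorem has several limits. The gap shrinks only as fast as regret does. The filter must not depend on the poisoned data, although SKL found that data-dependent filters are the more vulnerable ones. The loss must be convex. Finally, the certified quantity is a surrogate: it includes the loss on the poisoned points and assumes that no clean point is removed.

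In this paper we address each limit. For fixed filters, we determine the optimal gap and show that it can be closed entirely for convex filters and margin losses (Theorem 1).

Our main results concern the sphere and slab defense, whose centroids the attacker may move. Here SKL's relaxation can be loose by a constant for arbitrarily large $n$. We nevertheless obtain matching bounds, in polynomial time for each fixed accuracy (Theorem 2). The same method dispenses with the surrogate and covers all local minima of a weakly convex loss (Theorem 3). Its running time is exponential in the inverse squared accuracy, and under Gap-ETH this cannot be improved (Theorem 4).

## 2 Problem Setting

Inputs lie in $\mathcal X=\{x\in\mathbb R^d:\|x\|\le R\}$, labels in $\{-1,+1\}$, and models in $\Theta=\{\theta\in\mathbb R^d:\|\theta\|\le\rho\}$. Norms are Euclidean, and $B=\rho R$. For a multiset $S$, let $L(\theta;S)=\sum_{(x,y)\in S}\ell(\theta;x,y)$. Except in Theorem 1(a,b), the loss is $\ell(\theta;x,y)=\phi(y\langle\theta,x\rangle)$ for a 1-Lipschitz function $\phi:\mathbb R\to\mathbb R$.

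We use SKL's game:

- A clean dataset $D_c$ of $n$ points is sampled from a distribution $p^*$. We assume it contains both labels.
- The attacker, knowing $D_c$ and the defense, adds a multiset $D_p$ of $m=\epsilon n$ points, where $1\le m\le n$.
- The defender filters $D_c\cup D_p$ and trains on what is left.

**Remarks.** Numerical inputs are rational, with radii given by their squares, and $\mathrm{poly}$ includes polynomial dependence on their bit length. Losses and their subgradients are assumed efficiently computable. The attacks in Theorems 2 and 3 are returned as exact algebraic numbers.

### 2.1 Sanitization Defenses

The defender retains the points in a feasible set $\mathcal F\subseteq\mathcal X\times\{\pm1\}$. The defense is *fixed* if $\mathcal F$ does not depend on $D_p$.

Given thresholds $r_\pm,s_\pm\ge0$ and centroids $\mu_\pm\in\mathcal X$, the *sphere and slab defense* is $\mathcal F=\{c\le0\}$, where

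$$c(x,y)=\max\big\{\|x-\mu_y\|^2-r_y^2,\ \ |\langle x-\mu_y,\mu_y-\mu_{-y}\rangle|-s_y\big\}.$$

In its fixed version, the centroids are part of the input. In its *data-dependent* version, they are the class means of $D_c\cup D_p$. If class $y$ has $n_y$ clean points with mean $\bar\mu_y$, the data-dependent centroid satisfies

$$\mu_y=\bar\mu_y+\frac1{n_y}\sum_{x:(x,y)\in D_p}(x-\mu_y).\tag{1}$$

## 3 Certificates, Attacks, and Duality

SKL's surrogate is the *minimax loss*

$$\mathbf M=\max_{D_p\subseteq\mathcal F}\mathrm{val}(D_p),\qquad \mathrm{val}(D_p)=\min_{\theta\in\Theta}\frac1nL(\theta;D_c\cup D_p).$$

For a data-dependent defense, $D_p$ must pass the filter that it induces. A *certificate with gap $\gamma$* consists of a number $V$ and an attack $D_p\subseteq\mathcal F$ such that

$$V-\gamma\le\mathrm{val}(D_p)\le\mathbf M\le V.$$

For fixed $\mathcal F$ and convex $\ell$, SKL's Proposition 1 gives gap $\mathrm{Regret}(m)/m$. If subgradients have norm at most $G$, the resulting worst-case guarantee is $O(G\rho/\sqrt m)$.

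### 3.1 Fixed Defenses: The Optimal Gap via Rounding

SKL run their learner for $m$ rounds and use one attack point from each. We run it for longer and then select $m$ points whose gradients reproduce the average gradient. This gives the following result (proof in Appendix A).

**Theorem 1.** *Let $\ell$ be convex in $\theta$ with subgradients of norm at most $G$. Let $\mathcal F$ be fixed and given by an oracle that maximizes $\ell(\theta;\cdot)$ over $\mathcal F$. Put $k=\min\{d,m\}$.*

*(a) For every $T$, a certificate with gap*
$$\frac{G\rho\sqrt k}{n}+\frac{2G\rho}{\sqrt T}$$
*can be computed deterministically with $T$ oracle calls and $\mathrm{poly}(n,d,T)$ time.*

*(b) For all $d,m,n$, there is an instance on which every valid certification method that accesses $\mathcal F$ only through the oracle has $V-\mathbf M\ge G\rho\sqrt{k/8}/n$.*

*(c) Suppose that $\ell$ is a margin loss with $\phi$ convex and non-increasing. Suppose also that each $\mathcal F_y=\{x:(x,y)\in\mathcal F\}$ is nonempty, compact and convex, and has its own oracle. Then*
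$$\mathbf M=\max_{\substack{m_++m_-=m\\ m_\pm\in\mathbb Z_{\ge0}}}\ \min_{\theta\in\Theta}\ \frac1n\Big(L(\theta;D_c)+\sum_y m_y\max_{x\in\mathcal F_y}\ell(\theta;x,y)\Big),\tag{2}$$
*and a certificate with gap $2B/\sqrt T$ can be computed in $\mathrm{poly}(n,d,T)$ time.*

Taking $T=4n^2$ in (a) improves the earlier guarantee by a factor of order $\epsilon\min\{1,\sqrt{d/m}\}$. For fixed $d$ and $\epsilon$, the rate goes from $n^{-1/2}$ to $n^{-1}$.

### 3.2 Data-Dependent Defenses: Matching Bounds

The data-dependent sphere alone is easy to certify. Fix the class counts $m_\pm$. By (1), every admissible poisoned point of class $y$ is within $r_y(1+m_y/n_y)$ of $\bar\mu_y$. Conversely, $m_y$ copies of any such point pass the filter. The attack in Theorem 1(c) uses one location per class, so that result applies with these enlarged balls, intersected with $\mathcal X$.

The slab makes the set of admissible attacks non-convex. SKL still exchange the minimum and maximum, without a guarantee on the gap. Appendix C.4 shows that this exchange can lose a constant. Our next result avoids it (proof in Appendix B).

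**Theorem 2.** *Let $\phi$ be convex, and consider the data-dependent sphere and slab defense. For every $\eta\in[1/n,1]$, a certificate with gap $190\,\eta B$ can be computed deterministically in time $2^{O(1/\eta^2)}\mathrm{poly}(n,d)$.*

The attack has exactly $m$ points and passes its own filter exactly.

Two facts drive the proof. First, any attack can be compressed to at most 44 locations, with integer multiplicities and unchanged centroids. Second, the clean data can distinguish only $2^{O(1/\eta^2)}$ models, centroids or gradients at accuracy $\eta$, whatever the dimension. A *template* records these coarse descriptions together with the multiplicities. Realizing a template requires only a constant number of quadratic constraints.

> **Algorithm 1** (details in Appendix B)
>
> 1. Build a net for the second-moment ellipsoid of $D_c$.
> 2. For each template, solve its quadratic system. If it is feasible, add one solution $(D_p',\theta')$ to a list.
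> 3. Evaluate the listed candidates. Return the best attack, and its value plus $O(\eta B)$ as the upper bound.

## 4 Beyond the Minimax Loss: The Actual Defender

Even the exact value of $\mathbf M$ can mislead. Appendix C.4 gives an instance with $\mathbf M\ge0.1$ on which no attack causes any clean loss. In the other direction, $\mathbf M$ ignores attacks that get clean points removed, or that sacrifice some poisoned points to move the centroids.

We now allow every $D_p$ of size $m$ in $\mathcal X\times\{\pm1\}$, and we filter all the data. With an optional ridge parameter $\lambda\ge0$, the training objective is

$$f(\theta;D_p)=\frac1nL\big(\theta;(D_c\cup D_p)\cap\mathcal F\big)+\frac\lambda2\|\theta\|^2.$$

We require only that $\phi(t)+\beta t^2/2$ be convex for a given $\beta\ge0$. This admits non-convex losses such as the sigmoid. Define the *optimization error*

$$\Gamma(\theta;D_p)=f(\theta;D_p)-\min_{\vartheta\in\Theta}\big\{f(\vartheta;D_p)+\beta R^2\|\vartheta-\theta\|^2\big\},$$

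and call $\theta$ *stationary* if $\Gamma=0$. The expression in braces is convex in $\vartheta$, so every local minimum of $f$ is stationary. For $\beta=0$, $\Gamma$ is the usual suboptimality.

Models are scored by any 1-Lipschitz margin loss $\psi$. One may take $\psi=\phi$, or take the ramp loss to bound the 0/1 error. Let $\hat{\mathbf L}(\theta)$ be its average over $D_c$ and $\mathbf L(\theta)$ its expectation under $p^*$. The worst case is

$$\mathbf W=\sup\{\hat{\mathbf L}(\theta):\theta\text{ is stationary for some attack }D_p\}.$$

A data-dependent filter is sensitive to clean points near its boundary. We measure this by

$$\omega_\eta(D_p)=\inf_{\tau>0}\Big\{\frac1n\#\{(x,y)\in D_c:|c(x,y)|\le\tau R^2\}+\frac{\eta^2}{\tau^2}\Big\}.$$

For example, if the fraction in this formula is at most $K\tau$ at $\tau=(\eta^2/K)^{1/3}$, then $\omega_\eta\le2(K\eta)^{2/3}$. For the fixed defense, set $\omega_\eta=0$.

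**Theorem 3.** *Consider either version of the sphere and slab defense, with $d\ge4$. For every $\eta\in[1/n,1]$, a deterministic algorithm running in time $2^{O(1/\eta^2)}\mathrm{poly}(n,d)$ returns a number $V$, an attack $D_p'$ and a model $\theta'\in\Theta$ such that*

$$\mathbf W\le V\le\hat{\mathbf L}(\theta')+6\eta B,\qquad
\Gamma(\theta';D_p')\le B\big(132(1+\beta B)\eta+800\,\omega_\eta(D_p')\big).$$

The proof is in Appendix B. The bound $\mathbf W\le V$ holds however large $\omega_\eta$ is. The theorem has three consequences.

**Test loss.** With probability $1-\delta$, we have $\sup_\Theta|\mathbf L-\hat{\mathbf L}|=O(B\sqrt{\log(2/\delta)/n})$ (Kakade et al., 2009). Both sides of the certificate therefore transfer to the test loss at this additional cost.

**Exact training.** Suppose that $\beta=0$ and $\lambda>0$, and let $\hat\theta$ be the unique model trained under $D_p'$. Strong convexity gives $\frac\lambda2\|\hat\theta-\theta'\|^2\le\Gamma(\theta';D_p')$. Hence

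$$V-6\eta B-R\sqrt{2\Gamma(\theta';D_p')/\lambda}\ \le\ \hat{\mathbf L}(\hat\theta)\ \le\ \mathbf W\ \le\ V.$$

For the fixed defense, this is an additive approximation scheme for the bilevel poisoning problem of regularized SVMs and logistic regression.

**Local minima.** SKL asked how to exclude attacks that steer a non-convex learner into a bad local minimum. For linear models with weakly convex losses, $V$ bounds the clean loss of every local minimum under every attack.

## 5 Lower Bounds: The Cost of Tightness

Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017) is the following hypothesis. For some $\xi>0$, no $2^{o(N)}$-time algorithm distinguishes satisfiable 3-CNF formulas with $N$ clauses from those in which at most $(1-\xi)N$ clauses can be satisfied.

**Theorem 4.** *Let $\phi=\psi$ be the hinge loss, $\lambda=\beta=0$, $\rho=R=\sqrt2$ and $\epsilon\le1/5$. Consider the tasks of*

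*(a) estimating $\mathbf M$ within $\eta$ for the data-dependent sphere and slab defense;*

*(b) meeting the guarantee of Theorem 3, with any fixed constants, for the fixed sphere and slab defense.*

*Neither can be done in time $\mathrm{poly}(n,d,1/\eta)$ unless $\mathrm P=\mathrm{NP}$. Under Gap-ETH, neither can be done in time $2^{o(1/\eta^2)}\mathrm{poly}(n,d)$.*

The proof is in Appendix C. By Theorem 1(c), the minimax loss of the fixed sphere and slab defense can be certified in time polynomial in $1/\eta$. Either letting the centroids move or replacing the surrogate by the clean loss raises the cost to $2^{\Theta(1/\eta^2)}$.

## 6 Related Work

SKL is the closest work. Their four-point argument and Gram-matrix program optimize a data-dependent attack against one given SVM, and they motivate our compression step. Koh et al. (2022) showed that two locations, with fractional multiplicities, suffice against SVMs and logistic regression under a fixed convex filter. Theorem 1(c) uses the same averaging idea. Our compression must also preserve the centroids, use integer multiplicities, and handle discarded points and non-convex losses.

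Describing poisoned models through optimality conditions goes back to Biggio et al. (2012) and Mei and Zhu (2015). Suya et al. (2021) and Lu et al. (2023) study when a supplied target model can be reached. Suya et al. (2023) characterize optimal attacks on one-dimensional Gaussian mixtures and give upper bounds for general distributions.

Recent work seeks globally optimal attacks with general solvers. Sosnin et al. (2026) encode a fixed training run as a mixed-integer program. Costa et al. (2026) apply spatial branch-and-bound to logistic regression without sanitization. These formulations are exact but carry no polynomial running-time guarantee. To our knowledge, Theorems 2 and 3 are the first approximation schemes for their respective problems. Other work certifies individual predictions by changing the learner (Rosenfeld et al., 2020; Levine and Feizi, 2021), or studies the hardness of the defender's own problem (Ding et al., 2020).

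Several of our tools are classical. The rounding in Theorem 1(a) is the Shapley–Folkman–Starr argument (Starr, 1969) in the probabilistic form of Cassels (1975). See Aubin and Ekeland (1976) for its use on duality gaps, and Reis and Rothvoss (2022) for related approximate Carathéodory bounds. Our net is a form of top-eigenspace enumeration (e.g., Arora et al., 2010). Measuring stationarity through a proximal problem is standard in weakly convex optimization (Davis and Drusvyatskiy, 2019). Our reductions start from norm maximization over zonotopes, whose NP-hardness is due to Bodlaender et al. (1990).

## 7 Discussion

We have found the optimal gap in SKL's setting, extended matching bounds to their data-dependent defense, and determined the cost of removing their surrogate. Algorithm 1 is a complexity result. Its polynomial factor has high degree, and we do not propose it as a practical solver.

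Some limits remain. Theorems 2 and 3 use the geometry of the sphere and slab and treat the thresholds as given, so they do not cover thresholds set by poisoned quantiles or integer-valued features. Without strong convexity, the attack in Theorem 3 exhibits a nearly stationary bad model, which a particular optimizer need not find. That attack guarantee also weakens when many clean points lie near the boundary of a data-dependent filter. We have not shown that the dependence on $\omega_\eta$ is optimal.

## References

- S. Arora, B. Barak, D. Steurer. Subexponential algorithms for unique games and related problems. *FOCS*, 2010.
- S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 1998.
- J.-P. Aubin, I. Ekeland. Estimates of the duality gap in nonconvex optimization. *Math. Oper. Res.*, 1976.
- B. Biggio, B. Nelson, P. Laskov. Poisoning attacks against support vector machines. *ICML*, 2012.
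- H. Bodlaender, P. Gritzmann, V. Klee, J. van Leeuwen. Computational complexity of norm-maximization. *Combinatorica*, 1990.
- J. W. S. Cassels. Measures of the non-convexity of sets and the Shapley–Folkman–Starr theorem. *Math. Proc. Cambridge Philos. Soc.*, 1975.
- C. M. Costa, M. E. Pinheiro, M. Schmidt. A convex-analytic reformulation for poisoning attacks on logistic regression. arXiv:2611.17143, 2026.
- D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 2019.
- H. Ding, F. Yang, J. Huang. Defending SVMs against poisoning attacks: the hardness and DBSCAN approach. arXiv:2006.07757, 2020.
- I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.
- D. Grigoriev, D. V. Pasechnik. Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. *Comput. Complexity*, 2005.
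- S. Kakade, K. Sridharan, A. Tewari. On the complexity of linear prediction: risk bounds, margin bounds, and regularization. *NIPS*, 2009.
- P. W. Koh, J. Steinhardt, P. Liang. Stronger data poisoning attacks break data sanitization defenses. *Machine Learning*, 2022.
- A. Levine, S. Feizi. Deep partition aggregation: provable defense against general poisoning attacks. *ICLR*, 2021.
- Y. Lu, G. Kamath, Y. Yu. Exploring the limits of model-targeted indiscriminate data poisoning attacks. *ICML*, 2023.
- P. Manurangsi, P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.
- S. Mei, X. Zhu. Using machine teaching to identify optimal training-set attacks on machine learners. *AAAI*, 2015.
- C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *JCSS*, 1991.
- V. Reis, T. Rothvoss. Approximate Carathéodory bounds via discrepancy theory. arXiv:2207.03614, 2022.
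- E. Rosenfeld, E. Winston, P. Ravikumar, J. Z. Kolter. Certified robustness to label-flipping attacks via randomized smoothing. *ICML*, 2020.
- S. Shalev-Shwartz. Online learning and online convex optimization. *Found. Trends Mach. Learn.*, 2011.
- P. Sosnin, J. Knapp, F. Kennedy, J. Collyer, C. Tsay. Exact certification of data-poisoning attacks using mixed-integer programming. arXiv:2602.16944, 2026.
- R. Starr. Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 1969.
- J. Steinhardt, P. W. Koh, P. Liang. Certified defenses for data poisoning attacks. *NIPS*, 2017.
- F. Suya, S. Mahloujifar, A. Suri, D. Evans, Y. Tian. Model-targeted poisoning attacks with provable convergence. *ICML*, 2021.
- F. Suya, X. Zhang, Y. Tian, D. Evans. What distributions are robust to indiscriminate poisoning attacks for linear learners? *NeurIPS*, 2023.

## Appendix A: Proof of Theorem 1

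Write $L_c(\theta)=L(\theta;D_c)/n$. For convex functions with subgradients bounded by $2G$, projected online subgradient descent on $\Theta$ has average regret at most $2G\rho/\sqrt T$ (Shalev-Shwartz, 2011).

**Part (a).** In round $t$, let $z_t\in\mathcal F$ maximize the loss of the iterate $\theta_t$. Let $a_t+\langle g_t,\theta\rangle$ be an affine minorant of $\ell(\theta;z_t)$ that is exact at $\theta_t$, with $\|g_t\|\le G$. Give the learner the function $L_c(\theta)+\epsilon(a_t+\langle g_t,\theta\rangle)$.

The value of this function at $\theta_t$ is an upper bound on $\mathbf M$. Let $V$ be the least of these $T$ values. With bars denoting averages over rounds, the regret bound gives

$$V\le\min_{\theta\in\Theta}\{L_c(\theta)+\epsilon(\bar a+\langle\bar g,\theta\rangle)\}+2G\rho/\sqrt T.\tag{3}$$

Consider the following linear program over distributions $p_1,\dots,p_m$ on $\{1,\dots,T\}$:

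$$\text{maximize }\sum_j\mathbb E_{t\sim p_j}a_t\quad\text{subject to}\quad\sum_j\mathbb E_{t\sim p_j}g_t=m\bar g.$$

Uniform distributions are feasible, so the optimum is at least $m\bar a$. A basic optimal solution has at most $m+d$ nonzero entries. Hence at most $k$ of its distributions are not point masses.

Draw $t_j\sim p_j$ independently, and put $r=\sum_jg_{t_j}-m\bar g$. Then $\mathbb E\|r\|^2\le kG^2$, so

$$\Psi=\sum_ja_{t_j}-\rho\Big(\frac{\|r\|^2}{2G\sqrt k}+\frac{G\sqrt k}2\Big)$$

has expectation at least $m\bar a-G\rho\sqrt k$. Its conditional expectations are computable from first and second moments. Fixing the indices one at a time therefore finds an outcome at least this large.

The term in parentheses is at least $\|r\|$. Thus the attack $D_p=\{z_{t_j}\}_{j\le m}$ satisfies, for all $\theta\in\Theta$,

$$L(\theta;D_p)\ge\sum_ja_{t_j}+m\langle\bar g,\theta\rangle-\rho\|r\|\ge m(\bar a+\langle\bar g,\theta\rangle)-G\rho\sqrt k.$$

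Together with (3), this proves (a).

**Part (b).** Put the clean inputs at the origin and use $\ell=\max\{0,G\rho-y\langle\theta,x\rangle\}$, with $R=G$. Let $h=\min\{m,\lceil d/2\rceil\}$ and

$$w=(m-h+\tfrac12,\tfrac12,\dots,\tfrac12)\in\mathbb R^{2h},\qquad v_i=\frac G{\sqrt2}(e_i-w/m)\quad(1\le i\le2h).$$

Since $w/m$ is a probability vector, the $v_i$ have norm at most $G$ and their convex hull contains $0$. They lie in a subspace of dimension $2h-1\le d$. Let $\mathcal F$ consist of these points, all labeled $+1$.

The loss is affine on $\Theta$. All entries of $w$ are half-integers, so any sum of $m$ of the $v_i$ has norm at least $G\sqrt h/2\ge G\sqrt{k/8}$. Hence

$$\mathbf M\le(1+\epsilon)G\rho-G\rho\sqrt{k/8}/n.$$

Adding $(0,+1)$ to $\mathcal F$ raises the minimax loss to $(1+\epsilon)G\rho$. Every oracle answer for $\mathcal F$ remains correct for the enlarged set, because $0$ is in the convex hull of the $v_i$. A valid method must therefore return $V\ge(1+\epsilon)G\rho$.

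**Part (c).** Fix $m_\pm$. At every $\theta$, the inner objective of (2) bounds the value of all attacks with these counts. Run the learner on this objective as in (a), with $G=R$ and one maximizer per class in each round.

For a class $y$, let $x_t$ be its maximizer in round $t$. Its minorant has the form $a_t-b_ty\langle\theta,x_t\rangle$, where $b_t\ge0$ and $\phi(s)\ge a_t-b_ts$ for all $s$. Set $x_y=\sum_tb_tx_t/\sum_tb_t$, or $x_y=x_1$ if all $b_t$ vanish. Then $x_y\in\mathcal F_y$, and

$$\ell(\theta;x_y,y)\ge\bar a-\bar b\,y\langle\theta,x_y\rangle=\frac1T\sum_t\big(a_t-b_ty\langle\theta,x_t\rangle\big).$$

By the analogue of (3), the attack with $m_y$ copies of each $(x_y,y)$ comes within $2B/\sqrt T$ of the best upper bound found for these counts. Return the largest of the $m+1$ upper bounds, with its attack. Letting $T\to\infty$ gives (2). ∎

## Appendix B: Proofs of Theorems 2 and 3

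Rescale so that $\rho=R=1$, dividing all losses by $B$. This replaces $\beta$ by $\beta B$, which we again call $\beta$.

We prove both theorems together. For Theorem 2 we work in *minimax mode*: every clean point counts as retained, only attacks with no discarded points are allowed, and $\lambda=\beta=\omega_\eta=0$. In that mode $\mathrm{val}(D_p)=\min_\Theta f(\cdot;D_p)$.

Call $\alpha$ a *slope at $t$* if

$$\phi(s)\ge\phi(t)+\alpha(s-t)-\tfrac\beta2(s-t)^2\quad\text{for all }s.\tag{4}$$

Slopes exist by weak convexity. They lie in $[-1,1]$ because $\phi$ is 1-Lipschitz.

Let $\theta$ be stationary. The function $f(\vartheta;D_p)+\beta\|\vartheta-\theta\|^2$ is the sum of the ridge term, the convex terms $\frac1n[\phi(y\langle\vartheta,x\rangle)+\frac\beta2\langle\vartheta-\theta,x\rangle^2]$ over retained points, and a quadratic with zero gradient at $\theta$. That quadratic is convex because there are at most $2n$ points. The subdifferential sum rule gives slopes $\alpha_i$ at the margins $y_i\langle\theta,x_i\rangle$ and a multiplier $\nu\ge0$ with

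$$g+\frac1n\sum_{\text{retained poisoned }i}\alpha_iy_ix_i+(\lambda+\nu)\theta=0,\qquad g=\frac1n\sum_{\text{retained clean }i}\alpha_iy_ix_i.\tag{5}$$

Here $\nu=0$ unless $\|\theta\|=1$. It follows that $\nu\le2$.

### B.1 A net for the clean data

Let $A=(\frac1n\sum_{D_c}xx^\top)^{1/2}$ and $\mathcal E=\{Av:\|v\|\le1\}$. By Cauchy–Schwarz,

$$\frac1n\sum_{D_c}|\langle v,x\rangle|\le\|Av\|.\tag{6}$$

The right side is the support function of $\mathcal E$. Hence the vector $g$ in (5) lies in $\mathcal E$.

**Lemma 1.** *There is an explicit set $\mathcal N$ of at most $8^{1/\eta^2}$ points such that every point of $\mathcal E$ is within $\sqrt2\eta$ of $\mathcal N$.*

*Proof.* Work in an eigenbasis of $A$. The eigenvalues satisfy $\sum_i\sigma_i^2\le1$, so the number $k$ of those exceeding $\eta$ is at most $\eta^{-2}$. By Cauchy–Schwarz, every point of $\mathcal E$ has $\ell_1$ norm at most 1.

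Given such a point, round its $k$ leading coordinates toward zero to multiples of $\eta/\sqrt k$, and set the other coordinates to zero. The two errors are orthogonal, and each has norm at most $\eta$. The result is described by a vector in $\mathbb Z^k$ of $\ell_1$ norm at most $J=\lfloor\sqrt k/\eta\rfloor\le\eta^{-2}$. There are at most $2^k\binom{k+J}{k}\le2^{2k+J}$ such vectors. ∎

### B.2 Compressing an attack

**Lemma 2.** *Let $\theta$ be stationary for $D_p$. There is an attack $D_p^*$ with the same centroids, consisting of at most 44 groups of identical points, such that $|f(\theta;D_p^*)-f(\theta;D_p)|\le52/n$. Each retained group has a slope at its margin such that the left side of (5), with the same $g$ and $\nu$, has norm at most $52/n$. If $D_p$ has no discarded points, neither does $D_p^*$.*

*Proof.* Each step below preserves the number and the sum of the poisoned inputs of each label. The centroids and the filter therefore never change.

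*Retained points.* Let $H$ be the span of six vectors: $\theta$, $\mu_+$, $\mu_-$, the two classwise sums of retained poisoned inputs, and the poisoned sum in (5). Project each retained poisoned input orthogonally onto $H$.

This preserves its margin and its slab inner product. It does not increase its norm or its distance to $\mu_y$. The point is therefore still retained, with the same slope. The three sums are unchanged because they lie in $H$.

Fix a label. The vectors $(x_i,\alpha_ix_i,\ell(\theta;x_i,y_i))$ now lie in a space of dimension at most 13. By Carathéodory's theorem, their sum is a combination of at most 14 of them, with weights $w_i\ge0$ that add up to the number of points. Keep $\lfloor w_i\rfloor$ copies of each selected point.

The fractional parts $\{w_i\}$ add up to an integer $h\le13$. If $h>0$, add $h$ copies of $h^{-1}\sum_i\{w_i\}x_i$, with any slope at that point's margin. This point is retained because $\mathcal F_y$ is convex.

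The count and the input sum are preserved. The gradient sum and the loss sum each change by at most $2h\le26$. Doing this for both labels gives the stated errors, with at most 15 retained groups per label.

*Discarded points.* Fix a label. Replace all points that violate the upper slab inequality by copies of their mean, and do the same for the lower inequality. The means lie in $\mathcal X$ and violate the same inequalities.

The remaining $j$ discarded points violate the sphere constraint. If $j\le1$, leave them alone. Otherwise, let $\bar x$ be their mean and let $\sigma^2=j^{-1}\sum_i\|x_i-\bar x\|^2$. Since $d\ge4$, there is a plane orthogonal to both $\bar x$ and $\mu_y$. For $u$ in this plane with $\|u\|=\sigma$,

$$\|\bar x+u\|^2=\frac1j\sum_i\|x_i\|^2\le1,\qquad\|\bar x+u-\mu_y\|^2=\frac1j\sum_i\|x_i-\mu_y\|^2>r_y^2.$$

Choose $j$ such vectors $u$ that sum to zero, using copies of one antipodal pair and, if $j$ is odd, one equilateral triangle. Replace the points by the corresponding $\bar x+u$.

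This leaves at most 7 discarded groups per label, and $2(15+7)=44$ groups in all. The assumption $d\ge4$ is not needed in minimax mode. ∎

### B.3 Templates

A *template* specifies:

- a number $q\le44$, labels $y_1,\dots,y_q$, and positive integer multiplicities $m_j$ summing to $m$;
- a status for each group: retained, or discarded for violating a named one of the three inequalities (sphere, upper slab, lower slab);
- vectors $w_0,w_+,w_-,\tilde g\in\mathcal N$;
- numbers $\tilde t_j,\tilde\alpha_j,h_{++},h_{+-},h_{--}$ and $\tilde\nu\ge0$, all in $\eta\mathbb Z\cap[-2,2]$.

In minimax mode every group is retained. There are $2^{O(1/\eta^2)}\mathrm{poly}(n)$ templates.

The unknowns of a template are $\theta,x_1,\dots,x_q\in\mathbb R^d$. The centroids are affine functions of these unknowns, and are constant for the fixed defense. We require that all unknowns have norm at most 1, that $\|\theta\|=1$ if $\tilde\nu>0$, and that each group has its stated status. We also require

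$$\begin{gathered}
\|A\theta-w_0\|\le2\eta,\qquad\|A\mu_y-w_y\|\le2\eta,\\
|\langle\mu_y,\mu_{y'}\rangle-h_{yy'}|\le\eta,\qquad|y_j\langle\theta,x_j\rangle-\tilde t_j|\le\eta,
\end{gathered}\tag{7}$$

$$\Big\|\tilde g+\frac1n\sum_{j\text{ retained}}m_j\tilde\alpha_jy_jx_j+(\lambda+\tilde\nu)\theta\Big\|\le56\eta.\tag{8}$$

After squaring norms, this is a constant number of constraints of degree at most two.

We use the following case of Theorem 1.2 of Grigoriev and Pasechnik (2005). *Given a fixed number of integer polynomials of degree at most two, in any number of variables, one can decide in polynomial time whether they have a common real zero, and compute one exactly if they do.*

Inequalities reduce to this case: write $Q\ge0$ as $Q=u^2$, and $Q>0$ as $Q=u^2$, $uv=1$. The margin between $\sqrt2\eta$ in Lemma 1 and $2\eta$ in (7) absorbs the rounding of $A$ and $\mathcal N$ to rationals.

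We can thus list one solution $(D_p',\theta')$ for every feasible template in time $2^{O(1/\eta^2)}\mathrm{poly}(n,d)$.

**Lemma 3.** *If $\theta$ is stationary for $D_p$, the list contains a pair $(D_p',\theta')$ with*

$$|\hat{\mathbf L}(\theta')-\hat{\mathbf L}(\theta)|\le4\eta,\qquad\Gamma(\theta';D_p')\le130(1+\beta)\eta+800\,\omega_\eta(D_p').$$

*In minimax mode, the pair also satisfies $f(\theta';D_p')\ge f(\theta;D_p)-58\eta$.*

*Proof.* Apply Lemma 2 to obtain groups $x_j$ with slopes $\alpha_j$. Form a template from their labels, multiplicities and statuses. Round $A\theta$, $A\mu_\pm$ and $g$ to $\mathcal N$. Round the margins, slopes and centroid inner products to the grid, and round $\nu$ down to the grid.

The pair $(D_p^*,\theta)$ solves this template. In particular, the norm in (8) is at most $52/n+2\eta+\eta+\eta\le56\eta$. Let $(D_p',\theta')$ be the listed solution, and use primes for its associated quantities.

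*Losses.* By (7), $\|A(\theta-\theta')\|\le4\eta$. Inequality (6) then gives the claim about $\hat{\mathbf L}$.

Let $S$ be the clean points retained under $D_p$. Match each point of $S$ with itself, and each retained point of $D_p^*$ with its counterpart in $D_p'$. Let $t_i$ and $t_i'$ be the margins of a matched pair under $\theta$ and $\theta'$. By (6) and (7),

$$\frac1n\sum_i|t_i-t_i'|\le4\eta+2\eta=6\eta.\tag{9}$$

With Lemma 2, this proves the claim for minimax mode.

*Stationarity.* For $s,t,t'\in[-1,1]$ and a slope $\alpha$ at $t$, inequality (4) implies

$$\phi(s)\ge\phi(t')+\alpha(s-t')-\tfrac\beta2(s-t')^2-2(1+\beta)|t-t'|.$$

Let $f_S$ be the training objective on $S$ together with the retained points of $D_p'$. Summing the last inequality and using (9), we get for all $\vartheta\in\Theta$

$$f_S(\vartheta)+\beta\|\vartheta-\theta'\|^2\ge f_S(\theta')+\langle p,\vartheta-\theta'\rangle-12(1+\beta)\eta,$$

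where $p=g+\frac1n\sum_{j\text{ retained}}m_j\alpha_jy_jx_j'+\lambda\theta'$.

By (8) and the rounding of $g$ and $\alpha_j$, we have $\|p+\tilde\nu\theta'\|\le59\eta$. Also $\langle-\tilde\nu\theta',\vartheta-\theta'\rangle\ge0$, since either $\tilde\nu=0$ or $\|\theta'\|=1$. Hence $\langle p,\vartheta-\theta'\rangle\ge-118\eta$, and

$$f_S(\theta')-f_S(\vartheta)-\beta\|\vartheta-\theta'\|^2\le130(1+\beta)\eta.\tag{10}$$

For the fixed defense and in minimax mode, $f_S=f(\cdot;D_p')$ and the proof is complete.

*Change of filter.* Otherwise, let $S'$ be the clean points retained under $D_p'$. For a clean input $x$, put $\xi(x)=\sum_y|\langle x,\mu_y-\mu_y'\rangle|$. By (7), the root mean square of $\xi$ over $D_c$ is at most $8\eta$. Expanding the sphere and slab scores and using (7) again gives $|c-c'|\le2\xi+4\eta$. So $c-c'$ has root mean square at most $20\eta$.

A point of $S\triangle S'$ satisfies $|c'|\le|c-c'|$. For any $\tau>0$, it therefore has $|c'|\le\tau$ or $|c-c'|>\tau$. By Markov's inequality, the second case covers at most $400n\eta^2/\tau^2$ points. Thus $|S\triangle S'|\le400\,n\,\omega_\eta(D_p')$.

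Each point of $S\triangle S'$ changes the left side of (10) by at most $2/n$. This gives the stated bound. ∎

### B.4 Completing the proofs

All minimizations below are convex programs over $\Theta$, solvable to accuracy $\eta$ in polynomial time.

*Theorem 2.* Compute $\mathrm{val}(D_p')$ within $\eta$ for each listed attack. Return the attack with the largest estimate, and let $V$ be that estimate plus $189\eta$.

Apply Lemma 3 to an optimal attack and its minimizing model. The resulting candidate has value at least $\mathbf M-58\eta-130\eta$, so $V\ge\mathbf M$. The returned attack passes its own filter and has value at least $V-190\eta$. ∎

*Theorem 3.* For each listed pair, run the filter exactly and estimate $\Gamma(\theta';D_p')-800\,\omega_\eta(D_p')$ within $\eta$. The quantity $\omega_\eta$ is computed by sorting the values $|c|$. Accept the pair if the estimate is at most $131(1+\beta)\eta$. Every accepted pair satisfies the theorem's bound on $\Gamma$, and every pair supplied by Lemma 3 is accepted.

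Estimate $\hat{\mathbf L}(\theta')$ within $\eta$ for each accepted pair. Return the pair with the largest estimate, and let $V$ be that estimate plus $5\eta$. Lemma 3 gives $V\ge\mathbf W$, and the returned model has $\hat{\mathbf L}(\theta')\ge V-6\eta$. ∎

## Appendix C: Proof of Theorem 4

### C.1 A hard norm problem

For vectors $b_1,\dots,b_N$ of norm at most 1, define

$$Z=\Big\{\frac1N\sum_j\sigma_jb_j:\sigma\in[-1,1]^N\Big\},\qquad\zeta=\max_{z\in Z}\|z\|\le1.$$

Take a graph with $N/2$ edges and no isolated vertices. For each vertex $i$, include $\deg(i)$ copies of its signed incidence vector divided by $\deg(i)$. A $\pm1$ combination of the incidence vectors has squared norm equal to four times the size of the corresponding cut. Since the norm is convex,

$$\zeta=\frac{2\sqrt{\mathrm{MaxCut}}}N\in\big[N^{-1/2},\sqrt2N^{-1/2}\big].$$

Max-3SAT has an L-reduction to Max-Cut (Papadimitriou and Yannakakis, 1991). The number of edges it produces is linear in the number of clauses, because a maximum cut contains at least half the edges. Combining this with the PCP theorem (Arora et al., 1998), there is a constant $c_0>0$ such that estimating $\zeta$ within $c_0/\sqrt N$ is NP-hard. Under Gap-ETH, for a suitable $c_0$, it cannot be done in time $2^{o(N)}$.

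We show that either task in Theorem 4 estimates $\zeta$ within $O(\eta)$, using instances with $n,d=O(N)$. Taking $\eta$ to be a small multiple of $N^{-1/2}$ then proves the theorem.

Add one coordinate, and write $\theta=(t,u)$ and $e=(1,0)$. Both constructions contain the $2N$ positive points $(1,\pm b_j)$. Their total hinge loss $H$ satisfies

$$H(t,u)\ge N(1-t+\langle u,z\rangle)\ \text{ for all }z\in Z,\qquad H(t,u)\le N\zeta\|u\|\ \text{ if }t\ge1.\tag{11}$$

For the first bound, use $\max\{0,s\}\ge\alpha s$ with $\alpha=(1\mp\sigma_j)/2$ at the point $(1,\pm b_j)$. For the second, use $H(t,u)\le\sum_j|\langle u,b_j\rangle|$.

### C.2 The data-dependent minimax loss

Fix $a\in(0,1/25]$. Add $2N$ positive clean points at $e$ and $N$ negative clean points at $(1-4a)e$, so that $n=5N$. Set

$$m=N,\qquad r_+=1,\qquad s_+=8,\qquad r_-^2=s_-=2a^2.$$

**Lemma 4.** *We always have $\mathbf M\le\frac{4-6a}5+\frac{\zeta-2a}{15}$. If $\zeta\ge2a$, then $\mathbf M\ge\frac{4-6a}5$.*

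*Proof.* *Lower bound.* Choose $v_\perp$ of norm $a$ with $-2v_\perp\in Z$, and let $v=(a,v_\perp)$. Add $N$ negative points at $x=(1-4a)e+2v\in\mathcal X$. Then $x-\mu_-=v$ and $\mu_--\mu_+=v-4ae$. Since $\|v\|^2=2a^2$ and $\langle v,v-4ae\rangle=-2a^2$, the attack passes its filter.

For every model, the negative points have total loss at least

$$N\big(2+(2-6a)t+2\langle u,v_\perp\rangle\big).\tag{12}$$

The $2N$ added points at $e$ contribute at least $(1-6a)N(1-t)$. Adding (11) with $z=-2v_\perp$ gives a total of at least $N(4-6a)$.

*Upper bound.* Take any admissible attack, with $j$ positive and $N-j$ negative points. Put $\kappa=1-j/N$. Let $v=(v_0,v_\perp)$ be the mean of $x-\mu_-$ over its negative points, or $0$ if there are none. By (1),

$$\mu_-=(1-4a)e+\kappa v,\qquad\mu_+=e+w\quad\text{with }\|w\|\le j/(4N).$$

Averaging the sphere and lower slab constraints of the negative poisoned points gives

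$$\|v\|^2\le2a^2,\qquad4av_0\le2a^2+\|v\|^2+\sqrt2a\|w\|.$$

Set $p=v_0/a$, $q=\|v_\perp\|/a$ and $\chi=\sqrt2\|w\|/a$. Then $p^2+q^2\le2$ and $4p\le2+p^2+q^2+\chi$. In particular, $p\le1+\chi/4$.

We claim that $3p-q\le2+\frac32\chi$. This is immediate if $p\le0$. It also holds if $q\ge1$, since then $p\le1$. Otherwise $q\ge q^2\ge4p-p^2-2-\chi$, so

$$3p-q\le2+\chi+p(p-1)\le2+\chi+\sqrt2\chi/4.$$

This proves the claim, and hence

$$v_0-\|v_\perp\|/3\le2a/3+\|w\|.\tag{13}$$

Consider $\theta=(1,u)$ with $u=-v_\perp/(3\|v_\perp\|)$, or $u=0$ if $v_\perp=0$. Every negative point is within $7a$ of $e$, so its loss is $1+\langle\theta,x\rangle$. There are $2N-j$ negative points, and their mean is $\mu_-$. By (13), their total loss is at most

$$(2N-j)(2-4a)+4Na/3+j/2.$$

By (11), the positive clean points contribute at most $N\zeta/3$. Each positive poisoned point is within $5/4$ of $e$, so it contributes at most $\frac54\cdot\frac{\sqrt{10}}3<1.32$.

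Since $2-4a\ge1.84$, the terms in $j$ have a non-positive sum. The total loss is therefore at most $N(4-6a)+N(\zeta-2a)/3$. ∎

Given an $\eta$-estimate of $\mathbf M$, test whether it is at least $(4-6a)/5-\eta$. By Lemma 4, the test passes if $\zeta\ge2a$ and fails if $\zeta<2a-30\eta$. We may assume $N\ge625$. Running the test for every positive multiple $a$ of $\eta$ up to $N^{-1/2}$ determines $\zeta$ within $O(\eta)$. This proves (a).

### C.3 The clean loss under a fixed defense

To the points $(1,\pm b_j)$, add $18N$ negative clean points at $-e$, so that $n=20N$. Set $m=2N$, $\mu_\pm=\pm e$, $r_\pm=\sqrt2$ and $s_\pm=2$. Every clean point is retained.

**Lemma 5.** *Every attack and model satisfy $\hat{\mathbf L}(\theta)\le\zeta/20+4\Gamma(\theta;D_p)$. Moreover, $\mathbf W=\zeta/20$.*

*Proof.* If $t\ge1$, then $\|u\|\le1$, and (11) gives $\hat{\mathbf L}(\theta)\le\zeta/20$.

If $t<1$, compare $\theta$ with $\theta^\circ=(1,u/\max\{1,\|u\|\})\in\Theta$. Since $\|u\|\le\sqrt{2-t^2}\le2-t$, we have $\|\theta-\theta^\circ\|\le\sqrt2(1-t)$. Moving to $\theta^\circ$ thus changes each loss by at most $2(1-t)$.

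The move saves $1-t$ on each of the $18N$ negative clean points, and there are at most $4N$ other points. Hence $\Gamma(\theta;D_p)\ge(1-t)/2$. Also $\hat{\mathbf L}(\theta)\le\hat{\mathbf L}(\theta^\circ)+2(1-t)$. This proves the first claim and gives $\mathbf W\le\zeta/20$.

For the reverse inequality, we may assume $\zeta>0$. Choose a unit vector $v$ with $\zeta v\in Z$, and add $2N$ positive points at $(0,v)$. They pass the filter, and their total loss is at least $(1+\zeta)N(1-\langle u,v\rangle)$. Adding (11) with $z=\zeta v$ gives

$$nf(\theta;D_p)\ge N\zeta+N(2-t-\langle u,v\rangle)\ge N\zeta\quad\text{for all }\theta\in\Theta.$$

At $\theta=(1,v)$, only $H$ contributes to the loss, and $H\le N\zeta$ by (11). This model is therefore a minimizer, and its clean loss is $\zeta/20$. ∎

By Lemma 5, any output that meets the guarantee of Theorem 3 has $\zeta/20\le V\le\zeta/20+O(\eta)$. This proves (b) and completes the proof of Theorem 4. ∎

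### C.4 Constant gaps for the earlier bounds

Take all $b_j=0$, with $N$ arbitrarily large.

In the instance of Section C.2, Lemma 4 gives $\mathbf M\le(4-6a)/5-2a/15$. For any $v_\perp$ of norm $a$, the two attacks built from $\pm v_\perp$ are admissible. Averaging (12) over them cancels the term in $u$. Applying (11) with $z=0$ as before, every model has total loss at least $N(4-6a)$ against one of the two. Exchanging the minimum and maximum therefore overestimates $\mathbf M$ by at least $2a/15$.

In the instance of Section C.3, Lemma 5 gives $\mathbf W=0$. Poisoned points at the origin pass the filter and have loss 1 under every model, so $\mathbf M\ge\epsilon=0.1$.
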